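# CRITERIA FOR COMPLEX SOURCE SEPARATION WITH CORRELATED OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sum of the moduli of the output cumulants of order $r\ge3$ is a classical contrast for white mixtures of independent sources. We prove that it remains a contrast when the outputs only have unit variances and pairwise correlations at most $\rho$, provided that the ratio of the smallest to the largest source cumulant modulus reaches an explicit threshold. Among thresholds independent of the number of sources, ours is the best possible, except for $r=3$ and $1/5<\rho<1/2$, where it is within a factor $27/25$ of the best. We also give a normalization, optimal in its family, which extends the contrast to all invertible mixtures when at most one source cumulant is null. Finally, strictly above the threshold, the relaxed criterion tolerates small uniform estimation errors whatever the number of sources, whereas the white criterion does not.

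## 1 INTRODUCTION

In array processing and digital communications, independent signals must often be recovered from unknown linear mixtures. A standard approach, due to Comon [1], is to whiten the data and then maximize a contrast, that is, a function whose global maxima are the separating solutions. Moreau [2, Theorem 1] proved that the sum of the moduli of the output cumulants of order $(p,q)$, $p+q\ge3$, is a contrast over white vectors if at most one source cumulant is null; see also [3]. Still under whiteness, such contrasts were extended to weighted sums of convex functions [4] and to the extraction of a subset of the sources [5]. Convergent algorithms for this criterion on the unitary group were obtained recently [6].

Known criteria that avoid whitening use cross-cumulants [3][7], a decorrelation penalty [8] or a determinant [9]. The work closest to ours is that of Mu, Hsu and Goldfarb [10] on real tensors. They extract components one at a time and bound the correlation of each with those already found. They prove stable recovery, independently of the dimension, when this bound is positive and at most half the ratio of the smallest to the largest eigenvalue modulus. Their induction relies on the earlier outputs being nearly correct, while in a joint criterion all outputs may be mixtures at once.

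This paper determines how much whiteness the joint criterion needs. Theorems 1 and 2 give the threshold for the unmodified criterion. Theorem 3 removes the correlation constraint through a normalization and contains the theorem of [2]. Theorem 4 treats estimation errors. All the results concern global maxima; no claim is made about local maxima or algorithms.

## 2 PROBLEM FORMULATION

The observations are
$$\mathbf x=\mathbf G\mathbf a+\mathbf b ,\tag{1}$$
where $\mathbf G$ is an invertible $(N,N)$ matrix. The sources $a_j$ are independent, with zero mean, unit variance and finite moments of order $r=p+q\ge3$. We put $m=r/2$. As in [2], the noise $\mathbf b$ is zero in the study of contrasts; its effect belongs to the errors of Section 4. Everything below holds in both the real and the complex case.

We form $M\le N$ outputs of unit variance,
$$\mathbf y=\mathbf H\mathbf x=\mathbf S\mathbf a ,\tag{2}$$
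so the rows $\mathbf s_i$ of $\mathbf S=\mathbf{HG}$ have unit norm. Their correlations are $\rho_{ik}=|\mathrm E\,y_iy_k^*|=|\mathbf s_i\mathbf s_k^H|$. For $0<\rho<1$, let $\mathcal Y_\rho$ be the set of outputs with $\rho_{ik}\le\rho$ for all $i\ne k$. It contains the white outputs.

A unit row is *pure* if it has only one nonzero entry, and $\mathbf e_j$ denotes the $j$th canonical row. For $M=N$, the sources are separated when $\mathbf S=\mathbf{DP}$, with $\mathbf D$ unitary diagonal and $\mathbf P$ a permutation. A function is a *contrast* over a set of outputs if its maximizers in that set are exactly the separated outputs.

Let $\mathrm C_{p,q}$ be the cumulant with $p$ plain and $q$ conjugated arguments. Put $\kappa_j=|\mathrm C_{p,q}a_j|$, and number the sources so that $\kappa_1\ge\dots\ge\kappa_N$. For a unit row $\mathbf s$, write
$$u_j=|s_j|^2,\qquad \sigma(\mathbf s)=\sum_j u_j^m ,$$
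and likewise $u_{ij}=|s_{ij}|^2$. Since $m>1$, we have $\sigma(\mathbf s)\le1$, with equality only for pure rows. Independence and multilinearity give
$$K(\mathbf s):=|\mathrm C_{p,q}(\mathbf{sa})|=\Big|\sum_j s_j^p(s_j^*)^q\,\mathrm C_{p,q}a_j\Big|\le\sum_j\kappa_ju_j^m .\tag{3}$$

## 3 SOURCE SEPARATION CRITERIA

The function studied in [2] is
$$\mathcal I(\mathbf y)=\sum_i|\mathrm C_{p,q}y_i|=\sum_iK(\mathbf s_i).\tag{4}$$
Fix $0<\rho<1$, let $\nu=\lfloor1/\rho\rfloor$ and $t=1-\nu\rho\in[0,\rho)$, and define
$$\psi(\rho)=\nu\rho^m+t^m,\qquad
\theta=\begin{cases}\sqrt\rho&\text{if } r=3\text{ and }1/5<\rho<1/2,\\ \psi(\rho)&\text{otherwise.}\end{cases}\tag{5}$$
The function $\psi$ is continuous, and $0<\psi(\rho)\le\theta\le\rho^{m-1}<1$.

The proof in [2] uses the fact that $(u_{ij})$ is doubly stochastic for white outputs. This fails on $\mathcal Y_\rho$, where a column sum can be of order $\rho M$. We therefore keep only the part of each entry that exceeds $\rho$:
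$$w(u)=\frac{(u-\rho)_+}{1-\rho},\qquad z_+=\max(z,0).$$

**Proposition 1** *If $\mathbf y\in\mathcal Y_\rho$, all row sums and column sums of the matrix $(w(u_{ij}))$ are at most $1$.*

**Proof:** If $n\ge1$ entries $u_{ij}$ of a row exceed $\rho$, their total excess is at most $1-n\rho\le1-\rho$.

Suppose that $n\ge1$ entries of column $j$ exceed $\rho$, and let $\mathbf S_T$ consist of the corresponding rows of $\mathbf S$. The sum of these entries is the squared norm of a column of $\mathbf S_T$, so it is at most the largest eigenvalue of $\mathbf S_T\mathbf S_T^H$. By Gershgorin's theorem, this eigenvalue is at most $1+(n-1)\rho$. The total excess is again at most $1-\rho$. ∎

**Proposition 2** *For any unit row $\mathbf s$ and any set $A$ of indices,*
$$F:=\theta\,\sigma(\mathbf s)+(1-\theta)\sum_{j\in A}\big(u_j^m-w(u_j)\big)\le\theta .\tag{6}$$
*If equality holds, then $\mathbf s$ is pure or $\max_{j\in A}u_j=\rho$.*

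**Proof:** Pure rows give $F=\theta$. It is therefore enough to prove both assertions at every maximizer of $F$ on the simplex $u_j\ge0$, $\sum u_j=1$.

Call an index $j$ *free* if $u_j>0$, unless $j\in A$ and $u_j=\rho$. The term of $F$ belonging to a free index is strictly convex near $u_j$. If two indices were free, a small transfer between them in one of the two directions would increase $F$. Hence a maximizer has $\ell\le\nu$ entries in $A$ equal to $\rho$, and at most one other nonzero entry, which is free and equals $1-\ell\rho$. If $\ell=0$, the row is pure. For $\ell\ge1$ there are three cases.

(a) *There is no free entry, or it lies in $A$ and is less than $\rho$.* Then $\ell=\nu$ and $F=\psi(\rho)\le\theta$.

(b) *The free entry lies outside $A$.* Then $F=\ell\rho^m+\theta(1-\ell\rho)^m$. This is convex in $\ell$, equals $\theta$ at $\ell=0$, and is at most $\psi(\rho)$ at $\ell=\nu$. Thus $F\le\theta$.

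In both cases $\max_Au_j=\rho$. It remains to exclude the third case, by showing that it gives $F<\theta$.

(c) *The free entry lies in $A$ and exceeds $\rho$.* Then $1\le\ell<1/\rho-1$, so $\rho<1/2$ and $\ell\le\nu-1$. With $c=(1-\theta)/(1-\rho)$, we have $F=g(\ell)$, where
$$g(z)=z\rho^m+(1-z\rho)^m-c\,\big(1-(z+1)\rho\big).$$
The function $g$ is strictly convex, $g(0)=\theta$ and $g(1/\rho-1)=\rho^{m-1}$. If $\theta=\rho^{m-1}$, it follows that $g(\ell)<\theta$.

Otherwise $\theta=\psi(\rho)$ and $t>0$, and either $m\ge2$, or $m=3/2$ and $\rho\le1/5$. By convexity it suffices to prove $g(\nu-1)<\theta$, which reads
$$h:=(\rho+t)^m-\rho^m-t^m<ct .\tag{7}$$

Let $m\ge2$. Then $\theta\le\rho$, so $c\ge1$. Put $\alpha=(1+t)/2$ and $\beta=(1-t)/2$. Since $\nu\ge2$, we have $\rho\le\beta$, and hence $h<\alpha^m-\beta^m$. Convexity of $z^{m-1}$ gives
$$\frac{1-\beta^{m-1}}{1-\beta}\le\frac{1-\alpha^{m-1}}{1-\alpha}.$$
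As $\alpha+\beta=1$, this says that $\alpha^m-\beta^m\le\alpha-\beta=t$, and (7) follows.

Let $m=3/2$ and $\rho\le1/5$. Then $\rho+\sqrt\rho<2/3$ and $c\ge(1-\sqrt\rho)/(1-\rho)=1/(1+\sqrt\rho)$. Therefore
$$h=\frac32\int_0^t\big(\sqrt{\rho+z}-\sqrt z\big)\,dz\le\frac32\sqrt\rho\;t<\frac t{1+\sqrt\rho}\le ct .\qquad∎$$

We now introduce the margin
$$\Delta=\frac{\kappa_M-\theta\kappa_1}{1-\theta}.\tag{8}$$

**Proposition 3** *Every unit row satisfies*
$$K(\mathbf s)\le\kappa_M+\sum_j(\kappa_j-\kappa_M)_+\,w(u_j)-\Delta\,\big(1-\sigma(\mathbf s)\big).\tag{9}$$

**Proof:** Write $\sigma=\sigma(\mathbf s)$. For $A=\{1,\dots,n\}$, inequality (6) reads
$$\sum_{j\le n}\big(u_j^m-w(u_j)\big)\le\frac\theta{1-\theta}(1-\sigma).$$
Multiply by $\kappa_n-\kappa_{n+1}$ and sum over $1\le n<M$. This gives
$$\sum_j(\kappa_j-\kappa_M)_+\big(u_j^m-w(u_j)\big)\le\frac{\theta(\kappa_1-\kappa_M)}{1-\theta}(1-\sigma)=(\kappa_M-\Delta)(1-\sigma).$$
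By (3), $K(\mathbf s)\le\kappa_M\sigma+\sum_j(\kappa_j-\kappa_M)_+u_j^m$. Combining the two bounds yields (9). ∎

**Theorem 1** *Let $0<\rho<1$ and $\kappa_M\ge\theta\kappa_1>0$. Every $\mathbf y\in\mathcal Y_\rho$ with $M$ components satisfies*
$$\mathcal I(\mathbf y)\le\kappa_1+\dots+\kappa_M .\tag{10}$$
*Equality holds if and only if the outputs are, up to order and factors of modulus one, $M$ distinct sources with cumulant moduli $\kappa_1,\dots,\kappa_M$. In particular, for $M=N$, the function $\mathcal I$ is a contrast over $\mathcal Y_\rho$.*

**Proof:** Sum (9) over the rows and use the column bounds of Proposition 1:
$$\mathcal I(\mathbf y)\le\sum_{j\le M}\kappa_j-\Delta\sum_i\big(1-\sigma(\mathbf s_i)\big).$$
Since $\Delta\ge0$, this proves (10). Suppose that equality holds in (10). If $\Delta>0$, all rows are pure.

If $\Delta=0$, then $\kappa_M<\kappa_1$. Choose $n<M$ with $\kappa_n>\kappa_{n+1}$, and let $A=\{1,\dots,n\}$. Every row must give equality in (6) for this $A$, and $\sum_iw(u_{ij})=1$ for every $j\in A$. By Proposition 2, a row which is not pure has $\max_{j\in A}u_{ij}=\rho$, so it contributes nothing to these sums. Thus each column $j\in A$ carries a pure row. The correlation constraint then forces $u_{ij}\le\rho^2<\rho$ on $A$ for any row which is not pure, a contradiction. So all rows are pure here too.

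As $\rho<1$, the pure rows select distinct sources, and equality requires these to have the $M$ largest cumulant moduli. The converse is immediate. ∎

For $M<N$, any number of the remaining $N-M$ sources may be Gaussian. Weighted convex criteria, in the spirit of [4][5], admit the same relaxation.

**Corollary 1** *Under the hypotheses of Theorem 1, let $f$ be convex and strictly increasing on $[0,\infty)$, and let $\gamma_1\ge\dots\ge\gamma_M>0$. The maximum of $\sum_i\gamma_if(|\mathrm C_{p,q}y_i|)$ over $\mathcal Y_\rho$ is $\sum_i\gamma_if(\kappa_i)$, and every maximizer gives equality in (10).*

**Proof:** Sorting the output cumulant moduli as $z_1\ge\dots\ge z_M$ does not decrease the criterion. Theorem 1, applied to $n$ of the outputs, gives $\sum_{i\le n}(\kappa_i-z_i)\ge0$ for each $n\le M$. Let $\lambda_i$ be the slope of $f$ between $z_i$ and $\kappa_i$, or its right derivative if they coincide. The $\lambda_i$ are positive and nonincreasing. Summation by parts gives
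$$\sum_i\gamma_i\big(f(\kappa_i)-f(z_i)\big)=\sum_i\gamma_i\lambda_i(\kappa_i-z_i)\ge\gamma_M\lambda_M\sum_i(\kappa_i-z_i)\ge0 .$$
The bound is attained by $y_i=a_i$, and attaining it forces equality in (10). ∎

The converse of Theorem 1 uses incidence matrices of lines over a finite field, a known source of matrices with small correlations [11].

**Theorem 2** *Let $r\ge3$ and $0<\rho<1$. Take any two source distributions whose cumulant moduli satisfy $\kappa''<\psi(\rho)\kappa'$. For some $N$, there are $N$ independent sources with these distributions and an invertible matrix $\mathbf S$ such that $\mathbf{Sa}\in\mathcal Y_\rho$ and $\mathcal I(\mathbf{Sa})>\mathcal I(\mathbf a)$.*

**Proof:** Choose $0<\rho'<\rho$ with $\kappa''<\psi(\rho')\kappa'$, and let $\nu,t$ now refer to $\rho'$. Take a prime $Q>\nu+1$ and $N=Q^2$. Give the distribution of modulus $\kappa'$ to $(\nu+1)Q$ sources, labelled $a_{n,z}$ with $0\le n\le\nu$ and $z\in\mathbb Z/Q\mathbb Z$. Give the other distribution to the remaining sources. For $\alpha,\beta\in\mathbb Z/Q\mathbb Z$, put
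$$y_{\alpha,\beta}=\sqrt{\rho'}\sum_{n=0}^{\nu-1}a_{n,\alpha+n\beta}+\sqrt t\;a_{\nu,\alpha+\nu\beta}.$$
These $N$ outputs have unit variance. Two of them share at most one source, so their correlation is at most $\rho'$. For large $Q$,
$$\mathcal I(\mathbf y)=Q^2\psi(\rho')\kappa'>(\nu+1)Q\kappa'+Q^2\kappa''\ge\mathcal I(\mathbf a).$$
A small perturbation, followed by normalization of the rows, makes $\mathbf S$ invertible. It preserves the strict inequality and keeps the correlations below $\rho$. ∎

We thus arrive at the criterion
$$\max\sum_{i=1}^N|\mathrm C_{p,q}y_i|\quad\text{subject to}\quad \mathrm E|y_i|^2=1,\quad|\mathrm E\,y_iy_k^*|\le\rho\ \ (i\ne k).\tag{11}$$
For $r\ge4$, and for $r=3$ with $\rho\notin(1/5,1/2)$, the exact condition on the cumulant ratio under which it separates any number of sources is
$$\kappa_N/\kappa_1\ge\psi(\rho).\tag{12}$$
In the remaining range the best threshold lies between $\psi(\rho)$ and $\sqrt\rho$, and we leave its value open. The gap is small, since there
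$$\sqrt\rho-\psi(\rho)=t(\sqrt\rho-\sqrt t)\le\tfrac4{27}\rho^{3/2}\le\tfrac2{27}\sqrt\rho .$$

Choosing $\rho$ requires a lower bound on $\kappa_N/\kappa_1$. Our second criterion needs no such knowledge. It rests on the following inequality, whose analogue for $m=1$ is due to Selberg (see [12]). The proof adds a convexity step to his argument.

**Proposition 4** *Let $\mathbf S$ have unit rows, and put $d_i=\sum_k\rho_{ik}^m$, where $\rho_{ii}=1$. For every column $j$,*
$$\sum_i\frac{|s_{ij}|^{r}}{d_i}\le1 .\tag{13}$$
*If equality holds, all nonzero entries of this column have modulus one.*

**Proof:** Let $c$ be the left-hand side, which we may assume positive. The sums below run over the rows with $v_i:=|s_{ij}|>0$. The weights $\pi_i=v_i^{2m}/(c\,d_i)$ sum to one, so the $j$th entry of $\sum_i\pi_i\mathbf s_i/s_{ij}$ equals $1$. Its squared norm is therefore at least $1$, whence
$$1\le\sum_{i,k}\pi_i\pi_k\frac{\rho_{ik}}{v_iv_k}.$$
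Put $z_i=v_i^m/d_i$. Jensen's inequality and $2z_iz_k\le z_i^2+z_k^2$ give
$$1\le\sum_{i,k}\pi_i\pi_k\Big(\frac{\rho_{ik}}{v_iv_k}\Big)^m=\frac1{c^2}\sum_{i,k}z_iz_k\rho_{ik}^m\le\frac1{c^2}\sum_iz_i^2d_i=\frac1c .$$
Thus $c\le1$. If $c=1$, strict convexity forces $\rho_{ik}=v_iv_k$ for all pairs. Taking $k=i$ gives $v_i=1$. ∎

For $M=N$ and any function $\phi:[0,1)\to[0,\infty)$ with $\phi(0)=0$, define
$$\mathcal J_\phi(\mathbf y)=\sum_{i=1}^N\frac{|\mathrm C_{p,q}y_i|}{1+\sum_{k\ne i}\phi(\rho_{ik})}.\tag{14}$$

**Theorem 3** *The following statements are equivalent.*

*(i) For every $N$ and all sources with at most one null cumulant of order $(p,q)$, the function $\mathcal J_\phi$ is a contrast over all unit-variance outputs $\mathbf{Sa}$ with $\mathbf S$ invertible.*

*(ii) $\phi(z)\ge z^{r/2}$ for all $z\in[0,1)$.*

**Proof:** Assume (ii). By (3) and (13),
$$\mathcal J_\phi(\mathbf y)\le\sum_j\kappa_j\sum_i\frac{|s_{ij}|^r}{d_i}\le\sum_j\kappa_j ,$$
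and separated outputs attain this value. At any maximizer, (13) is an equality for the first $N-1$ columns, because $\kappa_{N-1}>0$. Each row thus either has an entry of modulus one in these columns or vanishes on all of them. In both cases it is pure, and invertibility gives $\mathbf S=\mathbf{DP}$.

Conversely, suppose that $\phi(z)<z^m$ for some $z\in(0,1)$. Choose $N$ with $Nz^m>1+(N-1)\phi(z)$. Consider the positive definite matrix with unit diagonal and all other entries equal to $z$. Diagonalize it as $\mathbf V\boldsymbol\Lambda\mathbf V^T$, with $\mathbf V$ orthogonal and of constant first column. Then $\mathbf S=\mathbf V\boldsymbol\Lambda^{1/2}$ is invertible with unit rows, its correlations all equal $z$, and
$$u_{i1}=\frac{1+(N-1)z}N\ge z .$$
Take $a_1$ with $\kappa_1>0$. For $j\ge2$, take $a_j=\eta a_j'+\sqrt{1-\eta^2}\,g_j$, where $0<\eta<1$, the $a_j'$ are copies of $a_1$, the $g_j$ are standard Gaussian, and all are independent. Then $\kappa_j=\eta^r\kappa_1>0$. As $\eta\to0$, we have $\mathcal J_\phi(\mathbf a)\to\kappa_1$, while the limit of $\mathcal J_\phi(\mathbf{Sa})$ is at least
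$$\frac{Nz^m}{1+(N-1)\phi(z)}\,\kappa_1>\kappa_1 .$$
Hence (i) fails. ∎

The least normalization in this family gives the criterion
$$\max\sum_{i=1}^N\frac{|\mathrm C_{p,q}y_i|}{\sum_{k=1}^N|\mathrm E\,y_iy_k^*|^{(p+q)/2}}\quad\text{subject to}\quad\mathrm E|y_i|^2=1,\quad\mathbf H\text{ invertible}.\tag{15}$$
For white outputs all denominators equal one, and the theorem of [2] is recovered with the same hypothesis on the sources.

## 4 ESTIMATED CRITERIA

Finite records and noise alter both cumulants and correlations. After normalization by the estimated variances, the estimates depend only on the directions of the rows of $\mathbf H$. They can therefore be written as functions $\hat K(\mathbf s)$ and $\hat\rho(\mathbf s,\mathbf s')$ of unit rows. We assume only that, for all such rows,
$$|\hat K(\mathbf s)-K(\mathbf s)|\le\varepsilon,\qquad\big|\hat\rho(\mathbf s,\mathbf s')-|\mathbf s\mathbf s'^H|\big|\le\rho/4 .\tag{16}$$

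**Theorem 4** *Let $0<\rho<1$ and $\kappa_M>\theta\kappa_1$. Assume (16) with $\varepsilon<\Delta\rho^2(1-\rho)^2/16$. If $\mathbf S$ maximizes $\sum_{i\le M}\hat K(\mathbf s_i)$ subject to $\hat\rho(\mathbf s_i,\mathbf s_k)\le3\rho/4$ for $i\ne k$, there are distinct indices $j(1),\dots,j(M)$ such that*
$$1-|s_{i,j(i)}|^2\le4\varepsilon/\Delta\qquad\text{for every } i.\tag{17}$$

**Proof:** By (16), $\mathbf{Sa}\in\mathcal Y_\rho$. Fix $\delta$ with $\sqrt{4\varepsilon/\Delta}<\delta\le\rho(1-\rho)/2$. Then $\rho+\delta\le\sqrt\rho$ and $\rho<1-\delta^2$. Call row $i$ *good* if $u_{ij}\ge1-\delta^2$ for some $j$, necessarily unique, and say that it *covers* column $j$.

If row $i$ covers column $j$, then $\mathbf e_j=s_{ij}^*\mathbf s_i+\mathbf v$ with $\|\mathbf v\|\le\delta$. For $k\ne i$, this gives $|s_{kj}|\le\rho+\delta\le\sqrt\rho$. Hence $w(u_{kj})=0$, and no other row covers column $j$.

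Suppose that $n\ge1$ rows are not good; call them bad. Let $B$ consist of the $n$ smallest uncovered indices. Exactly $M-n$ columns are covered, so $B\subset\{1,\dots,M\}$. The numbers $\omega_j=\sum_{i\text{ bad}}w(u_{ij})$ vanish on covered columns. By Proposition 1, they lie in $[0,1]$ and sum to at most $n$. Therefore
$$\sum_j(\kappa_j-\kappa_M)_+\,\omega_j\le\sum_{j\in B}(\kappa_j-\kappa_M).$$
A bad row has $\sigma\le(1-\delta^2)^{m-1}\le1-\delta^2/2$. Summing (9) over the bad rows gives
$$\sum_{i\text{ bad}}K(\mathbf s_i)\le\sum_{j\in B}\kappa_j-n\Delta\delta^2/2 .$$

Replace the bad rows by the rows $\mathbf e_j$, $j\in B$. These are mutually orthogonal, and their correlations with the good rows are at most $\delta\le\rho/2$. By (16), the new matrix is feasible. The estimated criterion increases by at least $n(\Delta\delta^2/2-2\varepsilon)>0$, a contradiction. Thus all rows are good, and (17) follows on letting $\delta^2$ decrease to $4\varepsilon/\Delta$. ∎

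The left-hand side of (17) is the interference power in output $i$. For the sequential method, and for errors given by a symmetric tensor, [10] bounds this power by a multiple of $\varepsilon^2$. Theorem 4 concerns the joint criterion and arbitrary bounded errors. It has no counterpart under whiteness, even when the correlations are known exactly and only the cumulant tensor is perturbed.

**Proposition 5** *Let the $N\ge2$ sources have the same distribution, with cumulant modulus $\kappa>0$, and let $0<\eta\le1$. There is a perturbation of the cumulant tensor with $|\hat K-K|\le\eta\kappa$ for which every unitary maximizer $\mathbf S$ of $\sum_{i\le N}\hat K(\mathbf s_i)$ satisfies*
$$\max_i|s_{i1}|^2\le\frac{4r+6}{\eta\sqrt{N-1}} .\tag{18}$$

**Proof:** By conjugation we may assume $p\ge1$. Put $n=N-1$ and
$$\hat K(\mathbf s)=\kappa\,\Big|\sum_js_j^p(s_j^*)^q+\eta\,s_1\sum_{j\ge2}s_j^{p-1}(s_j^*)^q\Big| .$$
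As $r-1\ge2$, we have $|\hat K(\mathbf s)-K(\mathbf s)|\le\eta\kappa|s_1|$.

Consider the reflection which exchanges $\mathbf e_1$ and $n^{-1/2}(0,1,\dots,1)$. Its row $i\ge2$ has first entry $n^{-1/2}$, diagonal entry $1-1/n$, and other entries $-1/n$. Bernoulli's inequality gives
$$\sum_js_{ij}^r\ge1-\frac{r+1}n,\qquad\sum_{j\ge2}s_{ij}^{r-1}\ge1-\frac rn .$$
The maximum of the criterion is thus at least $\kappa(n-2r-1+\eta\sqrt n)$.

Now let $\mathbf S$ be unitary with $\max_i|s_{i1}|^2=\beta$. By the Cauchy–Schwarz inequality,
$$\sum_i|s_{i1}|\le1+\sqrt{n(1-\beta)}\le1+\sqrt n\,(1-\beta/2).$$
Since $K\le\kappa$, its criterion is at most $\kappa\big(n+2+\eta\sqrt n\,(1-\beta/2)\big)$. Comparing the two bounds at a maximizer gives $\eta\sqrt n\,\beta/2\le2r+3$. ∎

## 5 EXAMPLES

We take $p=q=2$, as in the experiments of [2].

Unit-power 4-QAM and 16-QAM sources have cumulants $-1$ and $-0.68$. On $[1/2,1)$, the function $\psi(\rho)=\rho^2+(1-\rho)^2$ is increasing, and $\psi(0.8)=0.68$. By Theorem 1, criterion (11) separates any number of such sources exactly, even though output correlations as large as $0.8$ are allowed. By Theorem 2, no larger bound works for all $N$.

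More generally, $\psi(1/n)=1/n$ for every integer $n\ge2$. If the kurtosis moduli are nonzero and known to differ by a factor of at most $n$, the largest correlation bound valid for all such sources and all $N$ is exactly $1/n$.

Finally, take identically distributed sources with $\kappa>0$, so that $\Delta=\kappa$. Apply the perturbation of Proposition 5 with a fixed $\eta<1/256$, and keep the correlations exact. Under the whiteness constraint, the power of the first source in every output tends to zero as $N\to\infty$, so this source is lost. If correlations up to $3/8$ are allowed instead, Theorem 4 with $\rho=1/2$ shows that every source is recovered with interference power at most $4\eta$, for every $N$.
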